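\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\FOLID}{FOL$_{\mathrm{ID}}$}
\newcommand{\CL}{CLKID$^{\omega}$}
\newcommand{\CLN}{CLKID$^{\omega}_N$}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Lev}{\mathcal{L}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\mul}{\mathrm{mul}}
\newcommand{\dual}{\mathrm{dual}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\Next}{\mathit{Next}}
\newcommand{\Loop}{\mathit{Loop}}
\newcommand{\ov}{\overline}

\title{A Strict Hierarchy of Ordering Criteria for\\ Validating Back-links of \FOLID{} Cyclic Pre-proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In first-order logic with inductive definitions, Stratulat showed that the back-links of a cyclic pre-proof can be validated by one multiset ordering constraint per bud. We extend his soundness theorem to the lexicographic measures used in size-change termination, and grade these measures by a parameter called \emph{depth}. His criterion needs only depth~1. The extension still has one constraint per bud. Its restriction to counters and maxima is decidable in polynomial time and proves all theorems of the cyclic system \CL{}, at the price of an unfolding that may be exponential.

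Our main result is that every additional unit of depth proves new sequents. With the naturals as the only inductive predicate, we give for each $n\geq 2$ a sequent that has a cut-free proof of depth $n$ and no proof of smaller depth, even with arbitrary cuts. Hence depth~2 already proves a sequent for which Stratulat's criterion accepts no pre-proof, and no fixed depth has the strength of the global trace condition.
\end{abstract}

\section{Introduction}

The system \CL{} of Brotherston and Simpson~\cite{BS} reasons in first-order logic with inductive definitions (\FOLID) by means of finite derivations in which some open nodes, the \emph{buds}, are linked back to nodes with the same sequent. Such a \emph{pre-proof} is a proof if it satisfies the \emph{global trace condition}, a requirement on all its infinite paths. The underlying decision problem is PSPACE-complete; see~\cite{CJPR}.

Stratulat~\cite{S17,S18} proposed a cheaper sufficient condition for a variant of the system, \CLN. He cuts the pre-proof into trees and weighs each root by a multiset of inductive atoms. Theorem~1 of~\cite{S18} says that the root sequents are true if the weight decreases along every root-bud path that lies on a cycle. The method is implemented in E-Cyclist~\cite{S21}. It is strong enough for the 2-Hydra sequent, which Berardi and Tatsuta~\cite{BT19} used to separate cyclic proofs from explicit induction.

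Other sufficient conditions are studied in~\cite{CJPR,CRS,WCRP}, with examples of valid proof graphs that they reject. For a prover, such a rejection may be harmless, because the same sequent may have a different pre-proof that is accepted. Indeed,~\cite{S21} reports a rejection from which E-Cyclist recovered by backtracking. To know whether an ordering criterion loses \emph{theorems}, one has to consider all pre-proofs of a sequent, with all possible lemmas and weights.

We show that Stratulat's criterion does lose theorems, and we give an infinite sequence of stronger criteria that together recover all of them. A single multiset is replaced by a lexicographic list of \emph{layers}. A layer is a counter, or a collection of atoms compared by its maximum, its minimum, the multiset ordering or the dual multiset ordering. The \emph{depth} of the list is, roughly, the number of its maximum layers. There is no bound on the number of other layers or on the size of any layer. Let $\Lev_d$ be the set of sequents provable with depth at most $d$. We prove the following.
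\begin{enumerate}
\item The extended criterion is sound (Theorem~\ref{thm:sound}), and it accepts with depth at most 1 everything accepted in~\cite{S18} (Lemma~\ref{lem:old}).
\item The union of the $\Lev_d$ is the set of theorems of \CL. Counters and maxima suffice for this (Theorem~\ref{thm:complete}), and for these the criterion is decidable in time polynomial in the given pre-proof (Lemma~\ref{lem:poly}). The translation from \CL{} may be exponential in the number of inductive atoms per sequent.
\item Suppose that the only inductive predicate is that of the naturals, and that the language has infinitely many constants and ordinary predicates of all arities. Then
\[\Lev_1\subsetneq\Lev_2\subsetneq\Lev_3\subsetneq\cdots\]
(Theorem~\ref{thm:hierarchy}). The separating sequents have cut-free proofs, whereas the lower bounds allow arbitrary cuts.
\end{enumerate}

The third result is the main contribution. The first two adapt known techniques, and we prove them in the form needed to delimit the hierarchy. The layers are those of Ben-Amram and Codish~\cite{BC} for size-change termination. The unfolding is Safra's construction~\cite{Safra} with Piterman's priorities~\cite{Piterman}. Determinisation was used before by Lee~\cite{Lee} to build ranking functions, and by Leigh and Wehr~\cite{LW} to obtain complete cyclic systems with a local soundness condition.

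The closest separation result is~\cite{BT19}, from which we take the idea of refuting provability in a non-standard model of the successor function. Their sequent cannot serve here, since it belongs to $\Lev_1$. Our models satisfy multiset induction in every arity, and a parity twist determines the depth at which they fail. As in~\cite{BT19}, the inductive definitions are fixed. This restriction matters: cyclic proofs reduce to explicit induction in the presence of arithmetic~\cite{BT17}, or when the logic has a transitive well-founded relation on each inductive sort~\cite{GO}.

Section~\ref{sec:calculus} recalls the calculi. Section~\ref{sec:criterion} defines the criterion, compares it with that of~\cite{S18}, and proves its soundness and its completeness relative to \CL. Section~\ref{sec:hierarchy} proves that the hierarchy is strict, and Section~\ref{sec:conclusion} concludes.

\section{The cyclic sequent calculi}
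\label{sec:calculus}

\noindent\textbf{Syntax.} We use the setting of~\cite{BS,S18}. A countable first-order language with equality has \emph{ordinary} and \emph{inductive} predicate symbols. The latter are defined by finitely many \emph{productions}
\[Q_1(\ov u_1)\wedge\dots\wedge Q_h(\ov u_h)\wedge P_1(\ov t_1)\wedge\dots\wedge P_l(\ov t_l)\Rightarrow P(\ov t),\]
with the $Q_i$ ordinary and $P$ and the $P_i$ inductive. A sequent $\Gamma\vdash\Delta$ is a pair of finite multisets of formulas. An atom of $\Gamma$ with an inductive predicate is an \emph{inductive antecedent atom} (IAA). We write $F[\theta]$ for the result of a substitution, $\equiv$ for syntactic equality, and $[n]$ for $\{1,\dots,n\}$.

\medskip\noindent\textbf{Inference rules.} Both calculi have the rules of LK, including cut, contraction, weakening and the rule $(Subst)$, which infers $\Gamma[\theta]\vdash\Delta[\theta]$ from $\Gamma\vdash\Delta$. They have the axioms $\Gamma\vdash t=t,\Delta$ and, for each production, a rule that unfolds it on the right. The rule $(Case)$ infers $\Gamma,P(\ov t')\vdash\Delta$ from the premises
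\[\Gamma,\ \ov t'=\ov t,\ Q_1(\ov u_1),\dots,Q_h(\ov u_h),\ P_1(\ov t_1),\dots,P_l(\ov t_l)\vdash\Delta,\]
one for each production of $P$, taken with fresh variables. The atoms $P_i(\ov t_i)$ are the \emph{case descendants} of $P(\ov t')$.

The calculi differ in their left rule for equality. Writing $\Gamma(t,u)$ for $\Gamma[\{x\mapsto t;y\mapsto u\}]$, the rules are
\[
\frac{\Gamma(u,t)\vdash\Delta(u,t)}{\Gamma(t,u),\,t=u\vdash\Delta(t,u)}\,(=L)
\qquad
\frac{\Gamma[\{x\mapsto u\}]\vdash\Delta[\{x\mapsto u\}]}{\Gamma,\,x=u\vdash\Delta}\,(Gen),
\]
where in $(Gen)$ the variable $x$ does not occur in $u$. \CL{} has $(=L)$, and \CLN{} has only its special case $(Gen)$. A derivation may use both unless we say otherwise.

\medskip\noindent\textbf{Semantics.} A \emph{standard model} interprets the inductive predicates by the least relations closed under the productions. A sequent is \emph{true} if it holds in every standard model under every valuation. The lower bounds need a wider class of structures.

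\begin{definition}[ranked structure]
A \emph{ranked structure} is a first-order structure $M$, together with a linear order $W$ and a \emph{rank} function $P^M\to W$ for each inductive $P$, such that
\begin{enumerate}
\item $M$ satisfies the productions, and
\item every tuple in $P^M$ is the conclusion of an instance of a production whose premises hold in $M$ and whose inductive premises have strictly smaller rank.
\end{enumerate}
If an inductive atom $A$ holds under a valuation $\rho$, we denote its rank by $\rk(A,\rho)$.
\end{definition}

The order $W$ need not be well-founded or definable in $M$. A standard model is ranked with $W=\Nat$, the rank of a tuple being the least height of a derivation of it from the productions.

\subsection{Pre-proofs and traces}

A \emph{pre-proof} is a finite derivation tree in which each open node, called a \emph{bud}, is assigned a \emph{companion}: a node that is not a bud and has the same sequent. Paths go from conclusions to premises and from buds to companions.

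\begin{definition}[trace]
There is a \emph{trace step} from an IAA $A$ of the conclusion of a rule to an IAA $B$ of a premise in the following cases:
\begin{enumerate}
\item for $(Subst)$, if $A\equiv B[\theta]$;
\item for $(Gen)$, if $B\equiv A[\{x\mapsto u\}]$;
\item for $(=L)$, if $A\equiv F(t,u)$ and $B\equiv F(u,t)$ for some atom $F$;
\item for every other rule, if $A\equiv B$;
\item for $(Case)$, also if $A$ is principal and $B$ is a case descendant of it.
\end{enumerate}
Steps of the last kind are \emph{progress points}. A \emph{trace} along a path is a sequence of IAAs connected by trace steps and unchanged across back-links.
\end{definition}

The \emph{global trace condition} asks that every infinite path have, along some tail, a trace with infinitely many progress points. A \emph{\CL{} proof} is a pre-proof that satisfies it. The local part of the soundness argument of~\cite{BS} works in all ranked structures.

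\begin{lemma}\label{lem:local}
Suppose that $\rho$ falsifies the conclusion of a rule in a ranked structure. Then some valuation $\rho'$ falsifies some premise in such a way that $\rk(A,\rho)\geq\rk(B,\rho')$ for each trace step from $A$ to an IAA $B$ of that premise. The inequality is strict at progress points.
\end{lemma}

\begin{proof}
For $(Subst)$, let $\rho'(x)$ be the value of $x[\theta]$ under $\rho$. For $(Gen)$ and $(=L)$, keep $\rho$, which satisfies the principal equation. For $(Case)$, choose the instance of a production given by condition~2, and assign the fresh variables accordingly. For right unfolding, keep $\rho$ and use condition~1. For the remaining rules, use the usual soundness argument, which changes $\rho$ only on eigenvariables. In every case, the two atoms of a non-progressing step denote the same tuple of the same predicate. At a progress point the rank drops by condition~2.
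\end{proof}

\section{A layered criterion for validating the soundness of pre-proofs}
\label{sec:criterion}

\subsection{Building the root graph of a tree-set}

A \emph{tree-set} is a finite set of derivation trees with buds and companions as above, in which every companion is a root, possibly of another tree. A pre-proof becomes a tree-set when the subtree at each non-root companion is detached and replaced by a bud. The normal forms of~\cite{S18} are tree-sets. Conversely, a tree-set that satisfies the global trace condition gives a \CL{} proof of each root sequent: unfold it from that root, and stop each branch when a root is repeated on it.

An \emph{rb-path} leads from the root $R$ of a tree to a bud of that tree. If $R'$ is the companion of the bud, we regard the path as an edge $p:R\to R'$. These edges form the \emph{root graph}, which has one edge per bud. An edge is \emph{cyclic} if it lies on a cycle.

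For IAAs $A$ of $R$ and $B$ of $R'$, we write $A\geq_p B$ if a trace along $p$ leads from $A$ to $B$, and $A>_p B$ if some such trace has a progress point. A \emph{tagged IAA} is a pair $(A,\alpha)$ with $\alpha\in\Nat$. We put
\begin{align*}
(A,\alpha)\succeq_p(B,\beta)&\quad\text{if}\quad A>_pB,\ \text{ or }\ A\geq_pB\text{ and }\alpha\geq\beta;\\
(A,\alpha)\succ_p(B,\beta)&\quad\text{if}\quad A>_pB,\ \text{ or }\ A\geq_pB\text{ and }\alpha>\beta.
\end{align*}

\subsection{Defining the ordering conditions}

The next definition follows~\cite{BC}. The multiset ordering is from~\cite{DM} and its dual from~\cite{BL}.

\begin{definition}[layer]
A \emph{layer} is a counter or an atom layer. A \emph{counter} $c$ maps roots to naturals. It is \emph{weak} on $p:R\to R'$ if $c(R)\geq c(R')$, and \emph{strict} on $p$ if $c(R)>c(R')$.

An \emph{atom layer} $\mu$ maps each root to a finite multiset of its tagged IAAs, and is of one of four kinds. Put $X=\mu(R)$ and $Y=\mu(R')$.
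\begin{description}
\item[max] The layer is weak on $p$ if every $y\in Y$ has an $x\in X$ with $x\succeq_p y$. It is strict if this holds with $\succ_p$ and $X\neq\emptyset$.
\item[min] The layer is weak on $p$ if every $x\in X$ has a $y\in Y$ with $x\succeq_p y$. It is strict if this holds with $\succ_p$ and $Y\neq\emptyset$.
\item[mul] The layer is weak on $p$ if one can delete disjoint pairs $x\succeq_p y$ from $X$ and $Y$, leaving $X'$ and $Y'$, so that every $y\in Y'$ has an $x\in X'$ with $x\succ_p y$. It is strict if this can be done with $X'\neq\emptyset$.
\item[dual] The layer is weak on $p$ if one can delete such pairs so that every $x\in X'$ has a $y\in Y'$ with $x\succ_p y$. It is strict if this can be done with $Y'\neq\emptyset$.
\end{description}
\end{definition}

\begin{definition}[measure, depth]
A \emph{measure} is a finite list of layers. It \emph{discharges} an edge if some layer is strict on the edge and all earlier layers are weak on it. It is \emph{valid} if it discharges every cyclic edge. A \emph{max-measure} has only counters and max layers.

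The \emph{depth} of an atom layer is 1 plus the number of max layers before it. The depth of a measure is the largest depth of its atom layers, or 0 if there are none. We denote by $\Lev_d$ the set of root sequents of the tree-sets that have a valid measure of depth at most $d$.
\end{definition}

A max-measure with $d$ max layers has depth $d$. A measure without max layers has depth at most 1, however long it is. For instance, the lexicographic descent of Ackermann's function has depth~1, since it is expressed by two mul layers with one atom each.

To interpret the layers, let $X\neq Y$ be finite multisets over a linear order $V$, and consider the elements whose multiplicities in $X$ and $Y$ differ. Put $X>_{\mul}Y$ if the greatest such element occurs more often in $X$. Put $X>_{\dual}Y$ if the least such element occurs more often in $Y$. Let $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$. We use four facts.
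\begin{itemize}
\item[(O1)] Both orders are linear, and are preserved by adding one multiset to both sides.
\item[(O2)] If $\max X>\max Y$ then $X>_{\mul}Y$. If $\min X>\min Y$ then $X>_{\dual}Y$.
\item[(O3)] Hence a $\mul$-least member of a family of multisets has the least maximum, and a $\dual$-least member has the least minimum.
\item[(O4)] If $V$ is well-ordered, both are well-orders on multisets of bounded size.
\end{itemize}
For linearity and (O4), note that $>_{\mul}$ compares lexicographically the decreasing lists padded with $-\infty$, and $>_{\dual}$ the increasing lists padded with $+\infty$.

Suppose that the IAAs of a root $R$ are given ranks in $W$. Replacing the atoms by their ranks turns $\mu(R)$ into a multiset $X$ over the lexicographic product $W\times\Nat$. The \emph{value} of $\mu$ is $\max X$, $\min X$, or $X$ under $>_{\mul}$ or $>_{\dual}$, according to its kind. The value of a counter is $c(R)$. The value of a measure is the list of the values of its layers, ordered lexicographically. The definitions, (O1) and (O2) give:
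\begin{itemize}
\item[(D)] Suppose that ranks at $R$ and at $R'$ decrease weakly along $\geq_p$ and strictly along $>_p$. If a measure discharges $p:R\to R'$, its value at $R'$ is smaller than its value at $R$.
\end{itemize}

A \emph{counterexample} in a ranked structure is a pair $(R,\rho)$ such that $\rho$ falsifies the sequent of the root $R$. It gives ranks to the IAAs of $R$, and so a value to the measure.

\begin{lemma}\label{lem:descent}
Suppose that a tree-set with a valid measure has a counterexample in some ranked structure. Then there is a set $C$ of roots such that the values of the counterexamples $(R,\rho)$ with $R\in C$ form a non-empty set with no least element.
\end{lemma}

\begin{proof}
Among the strongly connected components of the root graph that have a counterexample, choose one, $C$, from which no other can be reached. Let $(R,\rho)$ be a counterexample with $R\in C$. Repeated use of Lemma~\ref{lem:local} ends at a bud. This gives an edge $p:R\to R'$ and a counterexample $(R',\rho')$ whose ranks satisfy the hypothesis of (D). By the choice of $C$ we have $R'\in C$. So $p$ is cyclic, hence discharged, and $(R',\rho')$ has a smaller value than $(R,\rho)$.
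\end{proof}

\begin{theorem}[soundness]\label{thm:sound}
If a tree-set has a valid measure, its root sequents are true and it satisfies the global trace condition.
\end{theorem}

\begin{proof}
In a standard model the values are well-ordered, by (O4). So Lemma~\ref{lem:descent} excludes counterexamples.

Suppose that an infinite path has no infinitely progressing trace along any tail. Some tail is a sequence $R_0\to R_1\to\cdots$ of cyclic edges. Consider the pairs $(i,A)$ with $A$ an IAA of $R_i$. Place $(j,B)$ below $(i,A)$ if a trace with a progress point leads from $A$ at position $i$ to $B$ at position $j>i$. This relation is well-founded, since an infinite descending chain would concatenate into an infinitely progressing trace. Its ordinal rank decreases weakly along traces and strictly along progressing ones. By (D), the values of the measure for these ranks decrease forever, which contradicts (O4).
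\end{proof}

\noindent\textbf{Comparison with the criterion of~\cite{S18}.} In the normal forms of~\cite{S18}, $(Subst)$ occurs exactly at the last step of each rb-path. Each root $R$ has a multiset $A_R$ of IAAs as its weight, and instances of IAAs are compared by a strict ordering $<_a$. For a cyclic edge $p:R\to R'$, let $\theta$ be the composition of the substitutions of its $(Gen)$-steps, and let $\delta$ be the substitution of its last step. Definitions~5 and~6 of~\cite{S18} impose two requirements. The atoms common to $A_R[\theta]$ and $A_{R'}[\delta]$ are deleted in pairs linked by traces. Each remaining atom of $A_{R'}[\delta]$ is reached by a trace from a $<_a$-greater remaining atom of $A_R[\theta]$.

We read these definitions as the soundness proof in~\cite{S18} uses them: the weight of an instance is the instance of the weight, and at least one atom of $A_R[\theta]$ remains. The latter is explicit in~\cite{S21}; without it a stuttering loop would be accepted. The variant in~\cite{S21} replaces the comparison by $<_a$ with the requirement that the trace have a progress point.

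\begin{lemma}\label{lem:old}
A tree-set accepted by the criterion of~\cite{S18} or of~\cite{S21}, for any weights and orderings, has a valid measure consisting of one mul layer.
\end{lemma}

\begin{proof}
Let $\mu(R)$ be $A_R$ with all tags 0. A trace along $p$ that starts at $A$ and has no progress point arrives at $A[\theta]$ just before the last step. Since $<_a$ is irreflexive, a trace from $A$ to $B$ with $B[\delta]<_aA[\theta]$ must have a progress point. Thus, under either criterion, the deleted pairs show that $\mu$ is strict on every cyclic edge.
\end{proof}

Like Stratulat's criterion, ours has one constraint for each cyclic edge. For max-measures it is also polynomial, even when the measure is not supplied. The proof is the usual computation of maximal thread preservers~\cite{BL}.

\begin{lemma}\label{lem:poly}
Whether a tree-set has a valid max-measure can be decided in polynomial time.
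\end{lemma}

\begin{proof}
The relations $\geq_p$ and $>_p$ are obtained by composing trace steps. Let $\nu$ be the number of pairs of a root and one of its IAAs. In a max layer we may keep only the largest tag of each atom at each root, and then renumber the tags in order. So tags below $\nu$ suffice.

Given a set $E$ of edges and $e\in E$, we can search for a max layer that is weak on $E$ and strict on $e$. Start with all tagged IAAs with tags below $\nu$. Repeatedly delete an element $y$ at $R'$ if some $p:R\to R'$ in $E$ has no remaining $x$ at $R$ with $x\succeq_p y$, using $\succ_p$ when $p=e$. No element of a suitable layer is ever deleted. Hence a suitable layer exists exactly when the result is non-empty at the source of $e$, and then the result is one.

Now let $E$ be the set of all edges, and repeat the following. Append to the measure the counter that gives the number of roots reachable through $E$, the root itself included. It is weak on $E$ and strict on the edges that lie on no cycle of $E$; remove these edges. Accept if $E$ is empty. Otherwise append a max layer that is weak on $E$ and strict on some $e\in E$, and remove $e$. Reject if there is no such layer.

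On acceptance the measure is valid. Conversely, suppose that a valid max-measure exists, and that $E$ is non-empty with every edge on a cycle of $E$. The first layer of that measure that is strict on some edge of $E$ is weak on all of $E$. It cannot be a counter, so the procedure does not reject.
\end{proof}

\subsection{Unfolding \CL{} proofs}

\begin{theorem}[completeness]\label{thm:complete}
Suppose that a sequent has a \CL{} proof with $m$ nodes, each with at most $w$ distinct IAAs. Then it labels a root of a \CLN{} tree-set that has at most $m(w+1)^{2w}$ roots and a valid max-measure of depth at most $w$. Consequently $\bigcup_d\Lev_d$ is the set of theorems of \CL.
\end{theorem}

\begin{proof}
Identify each bud of the proof with its companion. Each premise of the rule at a node $v$ then gives an edge $e:v\to v'$, and its trace steps give relations $\geq_e$ and $>_e$.

\smallskip\noindent\emph{States.} A \emph{state} at $v$ is a list $q=(X_1,\dots,X_r)$ of sets of IAAs of $v$, with $r\geq0$, such that
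\begin{itemize}
\item[(a)] for $i<j$, either $X_j\subseteq X_i$ or $X_i\cap X_j=\emptyset$;
\item[(b)] each $X_i^\circ=X_i\setminus\bigcup_{j>i}X_j$ is non-empty.
\end{itemize}
The sets $X_i^\circ$ are disjoint, so $r\leq w$. A state is determined by two partial maps. One sends an atom to the $i$ for which it lies in $X_i^\circ$. The other sends $j$ to the largest $i<j$ with $X_j\subseteq X_i$. So there are at most $(w+1)^{2w}$ states at $v$.

\smallskip\noindent\emph{Transitions.} Fix $q$ and $e:v\to v'$. Let $\chi(A)\in\{0,1\}^r$ have 1 in position $i$ exactly when $A\in X_i$. For each IAA $B$ of $v'$ that has some $A\geq_eB$, choose such an $A$ as its \emph{parent}. We take $\chi(A)$ lexicographically greatest and, in case of a tie, prefer $A>_eB$. For $i\in[r]$ put
\begin{align*}
Z_i&=\{B\mid\text{the parent of $B$ lies in }X_i\},\\
Z_{r+i}&=\{B\mid\text{the parent $A$ of $B$ lies in $X_i^\circ$ and }A>_eB\}.
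\end{align*}
Let $Z_{2r+1}$ consist of the IAAs of $v'$ outside $Z_1\cup\dots\cup Z_r$. The list $(Z_j)$ satisfies (a), because each $X_i^\circ$ is contained in or disjoint from each $X_j$, and the last $r+1$ sets are pairwise disjoint.

Call $i\in[r]$ \emph{full} if $Z_i\subseteq\bigcup_{j>i}Z_j$. Delete all empty sets, and every $Z_j$ that is contained in $Z_i$ for some full $i<j$. The remaining list $q'$ satisfies (a). It satisfies (b), because a surviving set with a full index meets no later survivor, and every other survivor had an element outside all later sets. So $q'$ is a state at $v'$.

The \emph{priority} of the transition $(v,q)\to(v',q')$ is $2r+1$ if no index is full. Otherwise let $k$ be the least full index. The priority is then $2k-1$ if $Z_k$ is empty, and $2k$ if it is not.

\smallskip\noindent\emph{The least priority on each cycle of transitions is even.} Suppose that it is $2k-1$. Going round the cycle forever gives states $q_0,q_1,\dots$ along an infinite path of the proof, and an infinitely progressing trace $(A_t)$ along a tail. At every step $r\geq k-1$ and no index below $k$ is full. So $Z_1,\dots,Z_{k-1}$ survive in their positions. Moreover:
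\begin{itemize}
\item[$(*)$] if $j$ is the least index $\geq k$ with $B\in Z_j$, then $Z_j$ survives, in a position between $k$ and $j$.
\end{itemize}
Indeed, its deletion would need a full $i<j$ with $B\in Z_i$.

Let $P_t$ be the parent of $A_{t+1}$. We have $\chi(P_t)\geq\chi(A_t)$, and $A_{t+1}$ inherits the first $k-1$ bits of $\chi(P_t)$. So these prefixes never decrease, and they are constant from some time on. Consider only later times. Let $j_t$ be the least index $\geq k$ of a set of $q_t$ that contains $A_t$, or $\infty$ if there is none.

Suppose that $j_t=\infty$ and the trace progresses at $t$. Either $P_t\in X_j$ for some $j\geq k$, or $\chi(P_t)=\chi(A_t)$. In the latter case $P_t>_eA_{t+1}$ by the tie rule, so $A_{t+1}\in Z_j$ for some $j>r$. In both cases $j_{t+1}$ is finite by $(*)$.

Suppose that $j_t$ is finite. Then $P_t\in X_j$ for some $j$ with $k\leq j\leq j_t$, so $j_{t+1}\leq j_t$ by $(*)$. If the priority is $2k-1$, the inequality is strict, because $Z_k$ is empty and is deleted. Thus $j_t$ becomes finite, never increases afterwards, and decreases infinitely often. This is impossible.

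\smallskip\noindent\emph{The tree-set and its measure.} Take one tree for each pair $(v,q)$. It consists of the inference at $v$, and its premises are buds with the companions $(v',q')$. The end sequent labels the root $(v_0,())$, where $v_0$ is the root of the proof. Take the measure
\[(c_1,\mu_1,c_2,\mu_2,\dots,c_w,\mu_w,c_{w+1}).\]
The counter $c_k(R)$ is the number of roots reachable from $R$, including $R$, by transitions of priority at least $2k-1$. The max layer $\mu_k(v,q)$ is $X_k$, with tag 0 on $X_k^\circ$ and tag 1 on the other atoms. It is empty if $k>r$.

The counter $c_k$ is weak on transitions of priority at least $2k-1$. It is strict on those of priority $2k-1$, since equality would give a cycle with least priority $2k-1$.

On a transition of priority at least $2k$, we have $k\leq r$, and the $k$-th set of $q'$ is $Z_k$. Let $B\in Z_k$ have the parent $A\in X_k$. If $B$ lies in some later $Z_j$, then $A$ has tag 1 (when $j\leq r$) or $A>_eB$ (when $j>r$). This applies to every $B$ with tag 1, so $\mu_k$ is weak. If the priority is $2k$, it applies to every $B\in Z_k$, and all of them have tag 0 in $q'$. So $\mu_k$ is then strict. Hence a transition of priority $h$ is discharged at the $h$-th layer.

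\smallskip\noindent\emph{Removing $(=L)$.} Consider an instance of $(=L)$, with $x$ and $y$ fresh. By contraction below it and weakening above it, we may assume that $\Gamma$ contains a witness $F$ of each of its trace steps. Add $t=t$ and $u=u$ to the antecedent by cuts. Then continue as follows, each line being the premise of the previous one:
\begin{align*}
\Gamma(t,u),\ t=u,\ t=t,\ u=u&\vdash\Delta(t,u)\\
\Gamma(x,y),\ x=y,\ x=t,\ y=u&\vdash\Delta(x,y)&&\text{by }(Subst)\\
\Gamma(y,y),\ y=t,\ y=u&\vdash\Delta(y,y)&&\text{by }(Gen)\\
\Gamma(x,y),\ y=t,\ x=u&\vdash\Delta(x,y)&&\text{by }(Subst)\\
\Gamma(u,t)&\vdash\Delta(u,t)&&\text{by $(Gen)$, twice.}
\end{align*}
A trace leads from each $F(t,u)$ to $F(u,t)$. The root graph is unchanged and no trace is lost, so the measure stays valid.

The last assertion of the theorem now follows from Theorem~\ref{thm:sound}.
\end{proof}

\section{Separating the depths}
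\label{sec:hierarchy}

In this section the only inductive predicate is $N$, with the productions $\Rightarrow N0$ and $Nx\Rightarrow Nsx$. Fix $n\geq2$, constants $a_1,\dots,a_n$ and an ordinary predicate $Q$ of arity $n$. The language may contain any other ordinary predicates and function symbols. Define
\begin{align*}
\Next(\ov t)&\ :=\ \bigwedge_{i\in[n]}t_i\neq0\ \wedge\ \forall\ov z\,\Big(\bigwedge_{i\in[n]}t_i=sz_i\to Q(\ov z)\Big),\\
\Loop(\ov y)&\ :=\ \bigwedge_{\pi\in\Sym(n)}\ \bigvee_{1\leq k\leq l\leq n}y_{\pi(l)}=a_{\pi(k)},\\
\Gamma_n&\ :=\ Na_1,\dots,Na_n,\ \ \Next(\ov a),\ \ \forall\ov y\,\big(Q(\ov y)\to\Next(\ov y)\vee\Loop(\ov y)\big).
\end{align*}
Let $S_n$ be the sequent $\Gamma_n\vdash{}$, whose succedent is empty.

Informally, $n$ tokens start at $a_1,\dots,a_n$ and move down in step until $\Loop$ holds. Choose $\pi$ to list the starting points in decreasing order. Then $\Loop$ says that some token has arrived at a point at least as high as its own starting point, which is absurd. A proof cannot name this $\pi$, because the language has no symbol for the order.

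\begin{theorem}[strictness]\label{thm:hierarchy}
Let $n\geq2$, and let $N$ be the only inductive predicate.
\begin{enumerate}
\item $S_n$ labels a root of a cut-free \CLN{} tree-set with a valid max-measure of depth $n$.
\item $S_n\notin\Lev_{n-1}$. This remains so if the antecedent is extended with finitely many sentences over $0,s,N$ that hold in the natural numbers.
\end{enumerate}
\end{theorem}

\subsection{Building a proof of depth $n$}

\begin{proof}[Proof of Theorem~\ref{thm:hierarchy}(1)]
Write $N\ov t$ for $Nt_1,\dots,Nt_n$. Besides a root labelled by $S_n$, we use a root $R_\pi$ for each $\pi\in\Sym(n)$, labelled by
\[T:\qquad\Gamma_n,\ N\ov y,\ Q(\ov y)\vdash{}.\]
The permutation is updated like a latest appearance record~\cite{GH}.

For $\ov t\in\{\ov a,\ov y\}$, let $D(\ov t,\pi)$ be the following derivation of $\Gamma_n,N\ov t,\Next(\ov t)\vdash{}$. Apply $(Case)$ to each displayed $Nt_i$. A branch with $t_i=0$ is closed by the first part of $\Next(\ov t)$. The remaining branch has $t_i=sz_i$ and $Nz_i$ for all $i$, with $\ov z$ fresh. The left rules for the second part of $\Next(\ov t)$ give $Q(\ov z)$. Weaken to $\Gamma_n,N\ov z,Q(\ov z)\vdash{}$, and use $(Subst)$ to reach a bud $T$ with companion $R_\pi$. In this derivation the atoms $Na_i$ of $\Gamma_n$ persist, and a progressing trace leads from $Nt_i$ to $Ny_i$.

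The tree of $S_n$ duplicates $N\ov a$ and $\Next(\ov a)$ by contraction and continues with $D(\ov a,\mathrm{id})$. Its edge is not cyclic.

The tree of $R_\pi$ instantiates a copy of the last formula of $\Gamma_n$ with $\ov y$. Using $Q(\ov y)$, it splits into a branch with $\Next(\ov y)$ and a branch with $\Loop(\ov y)$. The first branch continues, after weakening, with $D(\ov y,\pi)$. This gives the \emph{descent edge} $p:R_\pi\to R_\pi$, on which
\[Na_m\geq_pNa_m\quad\text{and}\quad Ny_m>_pNy_m\qquad(m\in[n]).\]

In the second branch, select the conjunct of $\Loop$ for $\pi$ and split its disjunction. For $k\leq l$, put $j=\pi(k)$ and $i=\pi(l)$. Apply $(Gen)$ to $y_i=a_j$, which turns $Ny_i$ into $Na_j$. Weaken to $\Gamma_n\vdash{}$, keeping the new copy of $Na_j$ in place of the old one. Duplicate as before and continue with $D(\ov a,\pi')$, where the list $\pi'(1),\dots,\pi'(n)$ is obtained from that of $\pi$ by moving $j$ to the end. This gives a \emph{restart edge} $p:R_\pi\to R_{\pi'}$, on which
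\[Ny_i\geq_pNa_j,\qquad Ny_i>_pNy_j,\qquad Na_m\geq_pNa_m,\qquad Na_m>_pNy_m\qquad(m\neq j).\]

Define max layers $\mu_1,\dots,\mu_n$, empty at the root of $S_n$, by
\begin{align*}
\mu_h(R_\pi)&=\{(Na_{\pi(g)},g),\ (Ny_{\pi(g)},n+1)\mid h\leq g\leq n\}\qquad(h<n),\\
\mu_n(R_\pi)&=\{(Ny_{\pi(n)},0)\}.
\end{align*}
On a descent edge all layers are weak and $\mu_n$ is strict.

Consider the restart edge for $k\leq l$, and let $h\leq k$ with $h<n$. The sets $\{\pi(g)\mid g\geq h\}$ and $\{\pi'(g)\mid g\geq h\}$ coincide and contain $i$ and $j$. So $\mu_h(R_\pi)$ contains $(Ny_i,n+1)$, which is related by $\succ_p$ to both $(Na_j,n)$ and $(Ny_j,n+1)$. For every other member $m$ of this set, $Na_m$ progresses to $Ny_m$, and the tag of $Na_m$ does not increase. Thus $\mu_h$ is weak. If $h=k$, the tags of all these $Na_m$ drop by one, so $\mu_k$ is strict.

This discharges the edge when $k<n$. If $k=n$, then $i=j=\pi(n)$ and $\pi'=\pi$. The layers before $\mu_n$ are weak, as just shown, and $\mu_n$ is strict.
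\end{proof}

\subsection{Building a ranked countermodel}

The structure $M_n$ has the universe
\[U=(\{0\}\times\Nat)\ \cup\ ([n+1]\times\mathbb{Z}).\]
We say that $(i,m)$ lies on \emph{chain} $i$ at \emph{height} $m$. We order $U$ lexicographically, by chain and then by height. This order is not part of the language. Put
\[0=(0,0),\qquad s(i,m)=(i,m+1),\qquad a_i=(i,0),\qquad N=U.\]
The relation $Q$ consists of the following tuples, where $\gamma\in\Sym(n+1)$:
\begin{align*}
&\big((\gamma(1),m),\dots,(\gamma(n),m)\big)&&\text{for $m<0$ and $\gamma$ even},\\
&\big((\gamma(1)-1,m),\dots,(\gamma(n)-1,m)\big)&&\text{for $m\geq0$ and $\gamma$ odd}.
\end{align*}
So $Q$ orients the chains $1,\dots,n+1$ at negative heights, and gives the opposite orientation to the chains $0,\dots,n$ at the other heights. Hiding a parity in this way is in the spirit of Cai, F\"urer and Immerman~\cite{CFI}. All other ordinary predicates are empty and all other functions are constantly 0, so these symbols can be eliminated from formulas.

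\begin{lemma}\label{lem:false}
$M_n$ is a ranked structure with $W=U$ and the identity as rank. It falsifies $S_n$, and it satisfies every sentence over $0,s,N$ that holds in the natural numbers.
\end{lemma}

\begin{proof}
Every $u\neq0$ equals $sv$ for some $v<u$, so $M_n$ is ranked. The function $s$ is injective, has no finite cycle, and misses only 0. These properties axiomatise the complete theory of $(\Nat,0,s)$~\cite[Section~3.1]{Enderton}. Since $N=U$, the last claim follows.

No $a_i$ is 0, and the tuple of predecessors of $\ov a$ lies in $Q$, with $\gamma=\mathrm{id}$. So $\Next(\ov a)$ holds. Let $\ov y\in Q$ have height $m$. If $m\neq0$, no $y_i$ is 0, and the tuple of predecessors lies in $Q$ with the same $\gamma$. So $\Next(\ov y)$ holds.

If $m=0$, then $y_i=(\gamma(i)-1,0)$ with $\gamma$ odd. Define $\sigma\in\Sym(n+1)$ by $\sigma(i)=\gamma(i)-1$ modulo $n+1$. It is the product of an $(n+1)$-cycle and an odd permutation, so its sign shows that it is not an $(n+1)$-cycle. Hence it has an orbit $I\subseteq[n]$, and $y_i=a_{\sigma(i)}$ for all $i\in I$. Given $\pi\in\Sym(n)$, let $k$ be least with $\pi(k)\in I$. Then $\sigma^{-1}(\pi(k))=\pi(l)$ for some $l\geq k$, and $y_{\pi(l)}=a_{\pi(k)}$. So $\Loop(\ov y)$ holds. Thus all formulas of $\Gamma_n$ hold in $M_n$.
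\end{proof}

\subsection{Minimising measures in the countermodel}

The order on $U$ is not well-founded. We show that measures of depth below $n$ nevertheless attain least values. The idea is to move the entries of very negative height to large positive heights, on chains chosen so that the value decreases. From now on, \emph{definable} means first-order definable in $M_n$ with parameters.

We use a consequence of Gaifman's locality theorem~\cite{Gaifman}, which holds for infinite structures too. In a relational structure, two elements are \emph{adjacent} if they occur together in a tuple of some relation. The \emph{$\lambda$-neighbourhood} of a tuple is the substructure induced by the elements within distance $\lambda$ of its entries. For each formula $\varphi(\ov x)$ there is a $\lambda$ such that two tuples of one structure agree on $\varphi$ whenever an isomorphism between their $\lambda$-neighbourhoods maps the first tuple to the second.

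We view $M_n$ as relational, replacing $s$ by its graph and the constants by unary predicates. The heights of adjacent elements then differ by at most 1. For $c\in[n]$, let $\tau_c\in\Sym(n+1)$ exchange $c$ and $c+1$.

\begin{lemma}[lifting]\label{lem:lift}
For each definable $D\subseteq U^k$ there is a $K\in\Nat$ with the following property. Let $\ov u\in D$ have an entry of height below $-K$. Then there is an integer $e$ with $-K\leq e<0$ such that, for every $c\in[n]$ and all sufficiently large $H$, replacing each entry $(i,m)$ with $m<e$ by
\[f(i,m)=(\tau_c(i)-1,\ m+H)\]
gives a tuple of $D$.
\end{lemma}

\begin{proof}
Let $\lambda$ be given by locality for a formula defining $D$, with its parameters treated as further entries. Choose $L\geq0$ such that the parameters have heights at least $-L$. Put $g=2\lambda+2$ and $K=L+kg$. Divide $[-K,-L)$ into $k$ intervals of $g$ integers. One entry of $\ov u$ lies below all of them, so some interval $[e,e+g)$ contains the height of no entry. Call the entries of height below $e$ \emph{low}, and let $m_0$ be their least height.

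The $\lambda$-neighbourhood of the low entries lies in the band
\[B=[n+1]\times[m_0-\lambda,\ e+\lambda),\]
whose heights are negative. That of the other entries and the parameters lies at heights at least $e+\lambda+2$. Take $H$ so large that all heights in $f(B)$ are positive and exceed by at least 2 every height in the latter neighbourhood. That neighbourhood is then disjoint from, and not adjacent to, both $B$ and $f(B)$.

The map $f$ is an isomorphism from $B$ onto $f(B)=\{0,\dots,n\}\times[m_0-\lambda+H,\ e+\lambda+H)$. Indeed, it respects $s$ and $N$, and neither band contains a constant. It also sends the $Q$-tuple of an even $\gamma$ to the $Q$-tuple of the odd permutation $\tau_c\gamma$, and every odd permutation arises in this way. At positive heights, chain $n+1$ is adjacent to no other chain. So a path of length at most $\lambda$ from the image of a low entry stays in $f(B)$.

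Hence $f$ maps the $\lambda$-neighbourhood of the low entries onto that of their images. Together with the identity on the other neighbourhood, it gives the isomorphism required by locality.
\end{proof}

Call $G\subseteq U^k$ \emph{$r$-bounded} if it is the intersection of a definable set with finitely many conditions $u_j\leq b$, in which at most $r$ distinct \emph{bounds} $b\in U$ occur. Such sets arise when the values of $r$ max layers are fixed.

\begin{lemma}[minimisation]\label{lem:min}
Let $G\subseteq U^k$ be non-empty and $r$-bounded, with $r\leq n-2$. Let $J$ be a finite multiset over $[k]\times\Nat$, and put $X(\ov u)=\{(u_j,\alpha)\mid(j,\alpha)\in J\}$, as a multiset. Then $X$ attains a least value on $G$ for each of $>_{\mul}$ and $>_{\dual}$. So do $\max X$ and $\min X$.
\end{lemma}

\begin{proof}
By (O3) it suffices to treat the two multiset orders; fix one of them. Let $K$ be given by Lemma~\ref{lem:lift} for the definable part of $G$. The set $U_K$ of the elements of height at least $-K$ is well-ordered. By (O4), it is enough to find for each $\ov u\in G$ some $\ov u'\in G\cap U_K^k$ with $X(\ov u')\leq X(\ov u)$.

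Assume that $\ov u\notin U_K^k$. Take $e$ from Lemma~\ref{lem:lift}, and call the entries of height below $e$ low. If some low entries have indices that occur in $J$, let $t^*$ be the largest of their chains in the case of $>_{\mul}$, and the smallest in the case of $>_{\dual}$. Since $r+1<n$, we can choose $c\in[n]$ different from $t^*$ and from the chains of all bounds. Let $\ov u'$ be the tuple given by Lemma~\ref{lem:lift} for this $c$ and a large $H$. It lies in $U_K^k$ and in the definable part of $G$.

For $t\neq c$, the transposition $\tau_c$ preserves $[t]$. Therefore:
\begin{itemize}
\item[$(\dagger)$] if $t\neq c$, every low entry on a chain $\leq t$ is moved to a chain $<t$.
\end{itemize}
Consider a condition $u_j\leq b$ of $G$. If $u_j$ is not low, it is unchanged. If it is low, apply $(\dagger)$ with $t$ the chain of $b$ to get $u_j'<b$. So $\ov u'\in G$.

Let $Y$ be the part of $X(\ov u)$ that comes from low entries, and let $Y'$ be the part of $X(\ov u')$ that replaces it. If $Y$ is empty, then $X(\ov u')=X(\ov u)$. Otherwise $(\dagger)$ with $t=t^*$ gives $\max Y'<\max Y$ in the case of $>_{\mul}$, and $\min Y'<\min Y$ in the case of $>_{\dual}$. By (O2) and (O1), $X(\ov u')<X(\ov u)$.
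\end{proof}

\begin{example}
The restriction on $r$ is needed. For $n=2$, the set $\{\ov u\in Q\mid u_1<a_1\}$ is 1-bounded. It consists of the pairs $((1,m),(2,m))$ with $m<0$ and $((0,m),(2,m))$ with $m\geq0$. Its second entries fill chain~2, which has no least element.
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:hierarchy}(2)]
By Lemma~\ref{lem:false}, it suffices to show that every sequent in $\Lev_{n-1}$ holds in $M_n$. Suppose that a tree-set has a valid measure of depth at most $n-1$ and a counterexample in $M_n$. Let $C$ be the set of roots given by Lemma~\ref{lem:descent}.

For $R\in C$ with IAAs $Nt_1,\dots,Nt_k$, let $F_R\subseteq U^k$ be the set of values of $(t_1,\dots,t_k)$ under the valuations that falsify the sequent of $R$. This set is definable. Since the rank is the identity, the value of a counterexample is determined by $R$ and its tuple in $F_R$.

We prove by induction on $h$ that the first $h$ layers attain a least list of values on the sets $F_R$, $R\in C$, taken together. We also prove that each set $G_R\subseteq F_R$ of the tuples attaining this list is $r$-bounded, where $r$ is the number of max layers among the first $h$. For $h=0$, take $G_R=F_R$.

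Consider layer $h+1$. If it is an atom layer, its depth is $r+1\leq n-1$. By Lemma~\ref{lem:min}, it attains a least value on each non-empty $G_R$. A counter does so trivially. Let $v$ be the least of these finitely many values. We restrict each $G_R$ to the tuples with value $v$, writing $X(\ov u)$ for the multiset of an atom layer at $R$.
\begin{itemize}
\item For a counter, or when $v=\pm\infty$, each $G_R$ is kept or emptied as a whole.
\item For a mul or dual layer, the restriction is $X(\ov u)=v$. This is a finite disjunction of conjunctions of equations with parameters, so it is definable.
\item For a min layer, no tuple of $G_R$ has a value below $v$. So the restriction is $v\in X(\ov u)$, which is definable.
\item For a max layer with $v=(b,\beta)$, the restriction is likewise $\max X(\ov u)\leq v$. For each element $(u_j,\alpha)$ of $X(\ov u)$ it asks that $u_j\leq b$, and also that $u_j\neq b$ if $\alpha>\beta$. This adds the single bound $b$.
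\end{itemize}
This completes the induction. After the last layer we have a least value among the counterexamples with roots in $C$, which contradicts the choice of $C$.
\end{proof}

\begin{corollary}
Let $N$ be the only inductive predicate.
\begin{enumerate}
\item $S_2$ has a cut-free \CLN{} proof of depth 2, but no pre-proof of $S_2$ is accepted by the criterion of~\cite{S18} or~\cite{S21}, whatever cuts, weights and orderings are used.
\item For $w=2n$ with $n\geq2$, the bound $w$ on the depth in Theorem~\ref{thm:complete} cannot be replaced by a number below $w/2$, whatever the size of the tree-set.
\end{enumerate}
\end{corollary}

\begin{proof}
The first claim follows from Lemma~\ref{lem:old} and Theorem~\ref{thm:hierarchy}. For the second, every sequent in our tree-set for $S_n$ has at most $2n$ distinct IAAs. By Theorem~\ref{thm:sound}, it unfolds to a \CL{} proof with the same property, while $S_n\notin\Lev_{n-1}$.
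\end{proof}

\section{Conclusions and future work}
\label{sec:conclusion}

We have placed Stratulat's soundness criterion within the first level of a hierarchy of ordering criteria with one constraint per bud. The levels together prove exactly the theorems of \CL. When the naturals are the only inductive predicate, the sequents $S_n$ show that each level proves more than the previous one. In that setting a prover restricted to multiset weights misses theorems however long it searches, and lexicographic combinations of multisets do not repair this. Nested maxima do, and they keep the soundness check polynomial in the size of the pre-proof, but their nesting cannot be bounded in advance.

Two questions remain. For proofs with $w\geq4$ IAAs per sequent, the depth needed in the worst case lies between $\lfloor w/2\rfloor$ and $w$, and we do not know its exact value. Also, our lower bounds keep the inductive definitions fixed. It would be useful to know which additional definitions make the hierarchy collapse.

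\end{document}
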